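# Sharp Target Inclusion Certificates for Causal Structure-guided DRO: Exact Exponent and Optimal Prefactor

Claude

*Autonomous unpublished manuscript*

## Abstract

*Distributionally robust optimization* (DRO) certifies a model on an unseen domain when the uncertainty set built from source data contains the target distribution. For a Wasserstein ball intersected with a causal-structure constraint, Kim, Choi and Chae bound the probability of missing the target using a covering-number prefactor and unspecified exponents. However, such a bound does not say how reliable the certificate really is. After correcting an obstruction caused by label counts, we prove a finite-sample certificate with prefactor one and the exact large-deviation exponent $I$. It adjusts the squared radius by order $n^{-2/d}$, which for $d\ge5$ is optimal up to an absolute constant. We then find the next term. For all absolutely continuous source and target laws in dimension $d\ge5$, and every nontrivial radius at which the geometric constraint is binding, the failure probability is $\exp(-nI+\Theta(n^{1-2/d}))$. A variational formula gives the second term with vanishing relative error. We also prove two-sided bounds whose error terms contain no dimension or covering number.

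**Keywords:** Domain generalization, Distributionally robust optimization, Optimal transport, Large deviations

## 1 Introduction

A model trained on source domains is often deployed on a domain it has never observed. DRO prepares for this by minimizing the largest risk over a set of distributions around the training sample. If the target lies in that set, the training objective bounds the target risk of every model at once.

In this setting, Kim, Choi and Chae [21] introduced Causal Structure-guided DRO (CS-DRO). Its uncertainty set limits both an anisotropic transport cost and the change in a structural signature. Their main theorem states that the target is missed with probability at most $\mathrm Ce^{-n\mathrm a}+e^{-n\mathrm b}$, where $\mathrm C$ is of covering-number type.

Existing tools sharpen such a bound in two separate ways. Rates for empirical transport costs [10, 20, 25], combined with bounded differences, give a small finite-sample correction but a worst-case exponent. Sanov's theorem [31] gives the exact exponent but leaves an unspecified factor $e^{o(n)}$.

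We obtain the exact exponent and the optimal correction together (Theorem 4.1). We then evaluate the factor $e^{o(n)}$ (Theorem 4.3), which determines the best trade-off between prefactor and exponent (Corollary 4.4). To our knowledge, this second-order result is new even for the classical probability $\mathbb P(W_2(\hat P_n,P)>\rho)$. Finally, we give a certificate for samples too small for $n^{-2/d}$ to be useful (Theorem 4.5).

## 2 Preliminaries

The proofs for Sections 3 and 4 are in the Appendix.

### 2.1 Notation and Uncertainty Set

Let $\mathcal V=\mathcal Z\times\{1,\dots,C\}$ with $\mathcal Z\subset\mathbb R^d$. The source and target laws are $P$ and $P^T$. As in [21], the representation and the weighted graph $G$ are fixed, and $G$ defines a mask $G_Y\in(0,1)^d$. The squared distance $W_G^2$ is the optimal transport cost for

$$c_G((z,y),(z',y'))=|G_Y\odot(z-z')|^2+\infty\cdot\mathbb I(y\ne y').\tag{1}$$

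The structural signature of [21] is linear in the distribution. Indeed, differentiating their reconstruction risk gives $M_G(Q)=\mathbb E_Q\sigma$, where

$$\sigma(v)=-2G\odot\big(\tilde v(\tilde v-G^\top\tilde v)^\top\big)$$

and $\tilde v$ is $v$ with its label encoded as a scalar. With $D_G(\nu,Q)=\|M_G(\nu)-M_G(Q)\|_F$, the uncertainty set is

$$\mathcal Q(\nu)=\{Q:\ W_G(\nu,Q)\le\rho,\ D_G(\nu,Q)\le\kappa\}.\tag{2}$$

We allow $\rho=\infty$ or $\kappa=\infty$. The following two assumptions of [21] hold throughout.

**Assumption 2.1 (Compactness).** The set $\mathcal Z$ is compact.

**Assumption 2.2 (Bounded shift).** $W_G(P,P^T)\le\rho_0<\infty$ and $D_G(P,P^T)\le\kappa_0$.

We use the coordinates $x=G_Y\odot z$, translated to lie in a centered closed ball $\mathbb B$ of radius $R$. Put $B=4R^2$, and let $S$ be the largest Frobenius diameter of $\sigma$ within a class.

Let $p_y>0$ be the class probabilities of $P$, and let $\mathcal M$ be the set of laws on $\mathcal V$ with these class probabilities. Assumption 2.2 forces $P^T\in\mathcal M$. For $\nu\in\mathcal M$, we write $\nu_y$ for its class-conditional laws, $\nu f=\int f\,d\nu$, and $\mathrm{KL}(\nu)=\mathrm{KL}(\nu\|P)$.

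### 2.2 The Inclusion Certificate and Label Counts

For the empirical law $\hat P_n$ of an i.i.d. sample and fixed $\rho>\rho_0$, $\kappa>\kappa_0$, Theorem 4.7 of [21] asserts that

$$\mathbb P\big(P^T\notin\mathcal Q(\hat P_n)\big)\le\mathrm Ce^{-n\mathrm a}+e^{-n\mathrm b}.\tag{3}$$

As printed, this needs a correction, because (1) forbids moving mass between labels.

Call $n$ *admissible* if every $np_y$ is an integer. A *stratified sample* from $\nu\in\mathcal M$ consists of $np_y$ draws from each $\nu_y$, all independent. Its law is $\mathsf P_\nu$ and its empirical measure is $\hat\nu_n$. Define

$$F_n(\rho,\kappa)=\mathsf P_P\big(P^T\notin\mathcal Q(\hat P_n)\big).\tag{4}$$

**Proposition 2.3 (Label obstruction).** *Under i.i.d. sampling, the inclusion probability is zero unless $n$ is admissible. For admissible $n$ it equals $q_n(1-F_n)$, where $q_n$ is the probability that the class counts are $(np_y)_y$. If $C\ge2$, then $q_n=O(n^{-1/2})$.*

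*Proof.* A finite value of $W_G(\hat P_n,P^T)$ requires equal label marginals. Conditionally on these counts, the sample is stratified up to order. Finally, a nondegenerate binomial law has point masses $O(n^{-1/2})$. ∎

Thus $F_n$ is the quantity for which (3) can hold. From now on, samples are stratified and $n\ge2$ is admissible. For $C=1$ this is ordinary i.i.d. sampling. Remark 4.6 covers i.i.d. sampling with several classes.

## 3 Method

### 3.1 Exclusion Exponent

The target is missed when the sample resembles a law whose uncertainty set excludes it. We measure how costly the cheapest such law is. Write $\Phi(\nu)=W_G(\nu,P^T)^2$.

**Definition 3.1 (Exclusion exponent).** With $\inf\emptyset=\infty$, set

$$I(t,k)=\inf\{\mathrm{KL}(\nu):\ \nu\in\mathcal M,\ \Phi(\nu)>t\ \text{ or }\ D_G(\nu,P^T)>k\}.\tag{5}$$

### 3.2 Finite-Sample Exponents

A sample from $\nu$ is, on average, farther from the target than $\nu$ is. This makes exclusion cheaper than (5) suggests.

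**Definition 3.2 (Bias-corrected exponent).** Let $\Psi_n(\nu)=\mathbb E\,\Phi(\hat\nu_n)$, and set

$$J_n(t)=\inf\{\mathrm{KL}(\nu):\ \nu\in\mathcal M,\ \Psi_n(\nu)\ge t\}.\tag{6}$$

A deterministic counterpart uses the capacity-constrained transport of Korman and McCann [23].

**Definition 3.3 (Capacity-limited exponent).** For $K\ge1$, let

$$\Phi_K(\nu)=\sum_yp_y\inf\Big\{\int|x-x'|^2d\pi:\ \pi\in\Pi(\nu_y,P^T_y),\ \pi\le K\,\nu_y\otimes P^T_y\Big\},\tag{7}$$

where $\Pi$ denotes the set of couplings. Define $I_K$ by (5) with $\Phi_K$ in place of $\Phi$. Put $\Phi_\infty=\Phi$ and $I_\infty=I$.

The exponent $I_K$ is nondecreasing in $K$. Lemma A.1(i) and Pinsker's inequality give the explicit bound

$$I_K(t,k)\ge2\min\Big\{\frac{(t-\Phi_K(P))_+^2}{B^2},\ \frac{(k-\kappa_0)_+^2}{S^2}\Big\},\qquad \Phi_\infty(P)\le\rho_0^2.\tag{8}$$

## 4 Theoretical Analysis

Below, $c_0$ is a sufficiently large absolute constant, and

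$$\varepsilon_n=c_0B\,(C/n)^{2/\max\{d,5\}},\qquad\delta_n=\sqrt{2\log(4n)/n}.$$

### 4.1 Certified Inclusion at the Exact Exponent

**Theorem 4.1 (Sharp target inclusion certificate).** *For all $\rho$, $\kappa$ and $n$,*

$$\tfrac14e^{-(n+2)\,I(\rho^2+B\delta_n,\ \kappa+S\delta_n)}\ \le\ F_n(\rho,\kappa)\ \le\ e^{-(n-1)\,I(\rho^2-\varepsilon_n,\ \kappa-S\delta_n)}.\tag{9}$$

*For any family of targets in $\mathcal M$, the same bounds hold for the probability of missing at least one member, with $I$ replaced by its infimum over the family.*

The proof is in Appendix B. At every continuity point of $I$, it follows that $-n^{-1}\log F_n\to I(\rho^2,\kappa)$. The family statement covers all targets satisfying Assumption 2.2 simultaneously, with no union bound. On the inclusion event, the CS-DRO objective bounds the target risk of every model.

*Remark 4.2 (Optimality of the correction).* Let $d\ge5$, $\kappa=\infty$ and $p_y=1/C$, and let $P_y=P_y^T$ be uniform on $\mathbb B$. In each class, the mass within distance $r$ of the sample is at most $(n/C)(r/R)^d$. Integrating gives $\Phi(\hat P_n)\ge\frac d{d+2}R^2(C/n)^{2/d}$ for every sample. Since $I(t,\infty)>0$ for $t>0$, the upper bound in (9) would be false with $c_0=1/6$, for every such $d$, $C$ and $n$.

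### 4.2 The Second-Order Term

Define

$$\rho_{\max}^2=\sum_yp_y\max_{x\in\operatorname{supp}P_y}\int|x-x'|^2P_y^T(dx').$$

For $\rho\ge\rho_{\max}$, classwise product couplings show that the geometric constraint holds almost surely. The next theorem treats every radius between the population distance and $\rho_{\max}$.

**Theorem 4.3 (Second-order inclusion probability).** *Let $d\ge5$, and let all $P_y$ and $P_y^T$ be absolutely continuous. Fix $W_G(P,P^T)<\rho<\rho_{\max}$ and put $u=I(\rho^2,\infty)$, so that $0<u<\infty$. Suppose the geometric constraint is binding, meaning that $I(\infty,\kappa')>u$ for some $\kappa'<\kappa$. Then, as $n\to\infty$,*

$$\log F_n(\rho,\kappa)=-nJ_n(\rho^2)+O\big(n^{d/(d+4)}\big),\qquad u-J_n(\rho^2)\asymp n^{-2/d}.\tag{10}$$

*In particular, there are $0<c\le c'<\infty$ such that, for all large $n$,*

$$e^{-nu+c\,n^{1-2/d}}\ \le\ F_n(\rho,\kappa)\ \le\ e^{-nu+c'\,n^{1-2/d}}.\tag{11}$$

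The proof is in Appendix C. The constants may depend on the problem but not on $n$. Since $d/(d+4)<1-2/d$, formula (10) gives the second-order term with relative error tending to zero.

No smoothness of the densities or uniqueness of optimizers is assumed, and $P^T=P$ is allowed. By (8), the binding condition holds whenever $\kappa>\kappa_0+S\sqrt{u/2}$.

By (11), a prefactor independent of $n$, as in (3), cannot accompany the exact exponent. We can say how large it must be.

**Corollary 4.4 (Optimal prefactor).** *Under the hypotheses of Theorem 4.3, let $\mathrm C(\gamma)$ be the least constant such that $F_n\le\mathrm C(\gamma)e^{-n(u-\gamma)}$ for all $n$. Then $\log\mathrm C(\gamma)\asymp\gamma^{1-d/2}$ as $\gamma\downarrow0$.*

### 4.3 A Certificate without Covering Numbers

For high-dimensional representations, $\varepsilon_n$ may exceed $B$. The next result remains informative in that regime.

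**Theorem 4.5 (Dimension-free certificate).** *In every dimension, for all $\rho$, $\kappa$, $n$ and $1\le K\le n$,*

$$\tfrac14e^{-(n+2)\,I_n(\rho^2+B\delta_n,\ \kappa+S\delta_n)}\ \le\ F_n(\rho,\kappa)\ \le\ e^{-(n-1)\,I_K(\rho^2-c_0B(CK/n)^{1/4},\ \kappa-S\delta_n)}.\tag{12}$$

The proof is in Appendix B. To resolve the squared radius to accuracy $\epsilon B$, it suffices to take $K$ of order $\epsilon^4n/C$. The two sides of (12) then use capacities whose ratio depends on neither $n$ nor $d$.

*Remark 4.6 (I.i.d. sampling).* One can also remove the label obstruction by replacing $\infty$ in (1) with a finite price $\omega$. The embedding $(x,y)\mapsto(x,\sqrt{\omega/2}\,e_y)$ turns this into a one-class problem in $\mathbb R^{d+C}$. Theorems 4.1 and 4.5 then apply to i.i.d. samples with arbitrary class probabilities. The pair $(d,C)$ becomes $(d+C,1)$, and $B$ and $S$ are computed on the embedded space.

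## 5 Related Work

### 5.1 Wasserstein Concentration and DRO

Bolley, Guillin and Villani [5] combine covering arguments with transport inequalities, and Junné [19] extends their bound to metric measure spaces. Gozlan and Léonard [17] obtain concentration around the mean with prefactor one, with an exponent supplied by a transport inequality. Further concentration bounds appear in [13, 16, 32].

The rate $n^{-2/d}$ for the squared cost between different measures is due to Chizat et al. [10], with extensions in [18, 20, 25]. We do not claim that rate. Our contribution is that it governs the failure probability at the exact exponent, from both sides, for each absolutely continuous pair.

Other work [3, 24] bounds the risk over a restricted loss class at smaller radii. Those guarantees do not assert inclusion of the target.

### 5.2 Large Deviations and Proof Techniques

Approximating a rare event by product measures is the theme of nonlinear large deviations [1, 2, 9, 15]. Bahmani [4] gives related instance-dependent tail bounds for empirical processes.

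Our proofs adapt several known ideas:

- Conditioning on the rare event and applying the entropy chain rule follows Csiszár [11] and Dupuis and Ellis [14]. For martingale chaining, see [29].
- Covering a class coarsely and using concentration within each cell comes from log-loss prediction [8, 27].
- Lemma A.2 is Bronshtein's entropy bound [6]. We track its dependence on $d$ using the encoding of Kolmogorov and Tikhomirov [22].
- Lemma A.1(iii) is a soft-covering estimate [12]. The low complexity of potentials for a discrete target is used in [18].
- Lemma C.2 uses Minty's change of variables, as in lower bounds for entropic transport [7].

## 6 Comparative Results

Table 1 compares the available routes to an inclusion certificate for $d\ge5$.

**Table 1: Exponents and finite-sample corrections.**

| Approach | Exponent | Correction |
|---|---|---|
| CS-DRO [21] | Set by diameters | Covering-number prefactor |
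| Concentration of $W_2(\hat P_n,P)$ around its mean [17] | Set by a transport inequality | Order $n^{-1/d}$ in $\rho$ |
| Cost rates [10, 20, 25] with bounded differences | Worst-case, as in (8) | Order $n^{-2/d}$ in $\rho^2$ |
| Sanov's theorem [31] | Exact | Unspecified $e^{o(n)}$ |
| **Theorem 4.1** | **Exact** | **Order $n^{-2/d}$ in $\rho^2$** |
| **Theorem 4.3** | **Exact** | **Prefactor $e^{\Theta(n^{1-2/d})}$** |

The gain over (8) can be arbitrarily large. Take one class, $\kappa=\infty$, $P^T=\delta_{x_0}$ and $P=(1-q)\delta_{x_0}+q\delta_{x_1}$, with $|x_0-x_1|^2=B$. For $\rho^2=B/2$ and $q<1/2$, the exact exponent is $-\frac12\log(4q(1-q))$. It diverges as $q\to0$, while the bound (8) stays below $1/2$.

## 7 Conclusion

We established a finite-sample inclusion certificate at the exact exponent, determined the order of its optimal prefactor, and gave a version free of covering numbers. The second-order term remains undetermined when $d\le4$ or when the structural constraint is binding. We also have not shown that $n^{2/d}(u-J_n)$ converges. Allowing $G$ and the representation to be learned from the same sample is a further open direction.

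# Appendix

Section A collects common estimates. Section B proves the finite-sample certificates, and Section C proves the second-order results.

## A Potentials and Uniform Estimates

### A.1 Standard Tools

Let $\mathcal F$ consist of the functions

$$f(x,y)=\min_{x'\in\mathbb B}\{|x-x'|^2-g_y(x')\},\tag{13}$$

where each $g_y$ is $4R$-Lipschitz on $\mathbb B$ and $P^T_yg_y=0$. By Arzelà–Ascoli, $\mathcal F$ is compact in the uniform norm on $\mathbb B\times\{1,\dots,C\}$. Kantorovich duality [30, Theorem 5.10], applied in each class, gives

$$\Phi(\nu)=\max_{f\in\mathcal F}\nu f\qquad(\nu\in\mathcal M).\tag{14}$$

For a maximizing $f$, optimal couplings are concentrated on pairs attaining the minimum in (13).

Define the seminorm $\|f\|=\frac12\max_y\operatorname{osc}_{\mathbb B}f(\cdot,y)$. Then $\|f\|\le B/2$ on $\mathcal F$. Modulo classwise constants, $\mathcal F$ does not depend on the target.

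We use three further standard facts.

- **Azuma–Hoeffding and McDiarmid [26].** Let $Z$ be a sum of $n$ martingale differences, each lying in an interval of length $b$ given the past. Then $\mathbb Ee^{\lambda Z}\le e^{n\lambda^2b^2/8}$ and $\mathbb P(Z>s)\le e^{-2s^2/(nb^2)}$. The same holds for a centered function of $n$ independent variables that changes by at most $b$ when one variable changes.
- **Pinelis [28, Theorem 3.5].** A sum $Z$ of $n$ Hilbert-space martingale differences of norm at most $b$ satisfies $\mathbb P(|Z|>s)\le2e^{-s^2/(2nb^2)}$.
- **Data processing.** For every event $E$,

$$\mathsf P_\nu(E)\,\log\frac1{\mathsf P_P(E)}\le n\,\mathrm{KL}(\nu)+\log2.\tag{15}$$

**Lemma A.1 (Comparison of costs).** *Let $\nu,\nu'\in\mathcal M$.*

*(i) For $1\le K\le\infty$, $|\Phi_K(\nu)-\Phi_K(\nu')|\le B\,\mathrm{TV}(\nu,\nu')$. Also $D_G(\nu,\nu')\le S\,\mathrm{TV}(\nu,\nu')$.*

*(ii) $\Psi_n(\nu)\ge\Phi_n(\nu)\ge\Phi(\nu)$.*

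*(iii) Let $\hat Q\in\mathcal M$ have as its class-$y$ law the empirical measure of $m$ independent draws $X'_{y,j}\sim P^T_y$. Then $\mathbb EW_G(\nu,\hat Q)^2\le\Phi_K(\nu)+B\sqrt{K/m}$ for finite $K$.*

*Proof.* We work within one class and then average over classes.

(i) Take a feasible coupling for $\nu_y$, with kernel $\gamma(x,\cdot)$. Keep this kernel on $\nu_y\wedge\nu'_y$. On $(\nu'_y-\nu_y)_+$, use the average of $\gamma(x,\cdot)$ under the normalized measure $(\nu_y-\nu'_y)_+$. This preserves the second marginal and the capacity bound, and changes the cost by at most $B\,\mathrm{TV}(\nu_y,\nu'_y)$. The bound on $D_G$ follows from linearity of $M_G$.

(ii) Choose measurably an optimal coupling of the class-$y$ sample $(X_i)$ with $P_y^T$. It is dominated by $\sum_i\delta_{X_i}\otimes P^T_y$. Its expectation is therefore a coupling of $\nu_y$ and $P_y^T$ dominated by $n\,\nu_y\otimes P^T_y$.

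(iii) Let $h\le K$ be the density of a feasible coupling. The measure $m^{-1}\sum_jh(x,X'_{y,j})\nu_y(dx)\otimes\delta_{X'_{y,j}}$ has the same cost in expectation. Its marginals are $w\nu_y$ and $\hat Q_y$, where $w(x)=m^{-1}\sum_jh(x,X'_{y,j})$. Since $w(x)$ has mean one and variance at most $K/m$, we get $\mathbb E\,\mathrm{TV}(w\nu_y,\nu_y)\le\sqrt{K/m}$. Now apply (i) with $K=\infty$ and target $\hat Q$. ∎

### A.2 Entropy of the Potentials

**Lemma A.2.** *For $d\ge5$ and $0<\epsilon\le B$, the class $\mathcal F$ has an $\epsilon$-net for $\|\cdot\|$ of log-cardinality at most $C(150B/\epsilon)^{d/2}$.*

*Proof.* It suffices to treat one class. Formula (13) defines $f$ on $\mathbb R^d$, and $\varphi=(|x|^2-f)/2$ is convex and $R$-Lipschitz. Its Moreau envelope $\psi(w)=\min_x\{\varphi(x)+|x-w|^2/2\}$ is convex, with a 1-Lipschitz gradient of norm at most $R$. For $x\in\mathbb B$,

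$$\varphi(x)=\max_{w\in2\mathbb B}\{\psi(w)-|x-w|^2/2\},$$

with the maximum attained on $x+\partial\varphi(x)$. Hence $\sup_{\mathbb B}|f-f'|\le2\sup_{2\mathbb B}|\psi-\psi'|$.

Set $r=\sqrt{\epsilon/8}\le R$ and $M=(5R/r)^d$. Take an $r$-net of $2\mathbb B$ with at most $M$ points. Joining points at distance at most $2r$ gives a connected graph. Fix a rooted spanning tree, and subtract a constant so that $\psi$ vanishes at the root.

At each net point, record the multiple of $r^2$ nearest to $\psi$. Also record the point nearest to $\nabla\psi$ in a fixed maximal $r$-separated subset of $\mathbb R^d$. We count the possible records.

- At the root there are at most $(3+2R/r)^d\le M$ choices.
- A child's recorded gradient is within $4r$ of its parent's, leaving at most $9^d$ choices.
- A child's recorded value is within $5r^2$ of the affine prediction from its parent's record, leaving at most $11$ choices.

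The logarithm of the number of records is thus at most $\log M+M\log(11\cdot9^d)\le3dM$.

By Taylor's formula, two envelopes with the same record differ by at most $r^2+2r^2+r^2/2\le4r^2$ on $2\mathbb B$. The corresponding potentials are therefore within $\epsilon$. Finally, $M=(50B/\epsilon)^{d/2}$ and $3d\le3^{d/2}$. ∎

### A.3 Dependent Samples

Let $\mathsf Q$ be any law of $(V_1,\dots,V_n)$ whose labels $y_i$ are those of the stratified sample. Let $\nu_i$ be the conditional law of $V_i$ given its predecessors. Put

$$\bar\nu=\frac1n\sum_i\nu_i\in\mathcal M,\qquad\xi(f)=\hat P_nf-\bar\nu f,$$

where $\hat P_n$ is the empirical law of the $V_i$. The process $\xi$ ignores classwise constants, and $|\xi(f)|\le2\|f\|$.

**Lemma A.3.** *Suppose $\|f\|\le B/2$ on a class $\mathcal H$. Suppose also that, for $j\ge1$, $\mathcal H$ has a $B2^{-j-1}$-net of log-cardinality at most $H_j$, with $H_j$ nondecreasing. For every integer $N\ge0$ and every $s>0$, with $\mathsf Q$-probability at least $1-e^{-s}$,*

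$$\sup_{\mathcal H}\xi\le B\Big(2^{-N}+3\sum_{j=1}^N2^{-j}\sqrt{H_j/n}+3\sqrt{(2+s)/n}\Big).\tag{16}$$

*Moreover, each of the following has $\mathsf Q$-probability at least $1-1/(2n)$:*

$$\sup_{\mathcal F}\xi\le\varepsilon_n,\qquad D_G(\hat P_n,\bar\nu)\le S\delta_n.\tag{17}$$

*Proof.* Start from the net $\{0\}$, and write $f$ as a sum of differences of successive net approximations, plus a remainder. The remainder contributes at most $B2^{-N}$.

At level $j$ there are at most $e^{2H_j}$ differences, each of seminorm at most $\frac32B2^{-j}$. By Azuma–Hoeffding, outside probability $e^{-j-s}$ they all satisfy

$$\xi\le\tfrac32B2^{-j}\sqrt{2(2H_j+j+s)/n}.$$

Summing over $j$, with Jensen's inequality and $\sum_jj2^{-j}=2$, gives (16).

For $\mathcal F$, we may assume $d\ge5$ by adding zero coordinates. Lemma A.2 allows $H_j=C(300\cdot2^j)^{d/2}$. Let $N$ be the largest positive integer with $H_N\le n$, or zero if there is none. Then $2^{-N}\le600(C/n)^{2/d}$. For $1\le j\le N$,

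$$2^{-j}\sqrt{H_j/n}\le2^{-N}2^{-(N-j)/4}.$$

With $s=\log(2n)$, the last term of (16) is at most an absolute multiple of $Bn^{-2/5}$. This proves the first bound in (17). The second is Pinelis's inequality for the differences $\sigma(V_i)-\nu_i\sigma$. ∎

Taking $\mathsf Q=\mathsf P_\nu$ gives $\bar\nu=\nu$. Hence, uniformly in $\nu\in\mathcal M$,

$$\Psi_n(\nu)\le\Phi(\nu)+\varepsilon_n+B/n.\tag{18}$$

## B Proofs of Theorems 4.1 and 4.5

**Conditioning on failure.** Let $E$ be the failure event, and assume $\mathsf P_P(E)>0$. Apply Section A.3 to $\mathsf Q=\mathsf P_P(\cdot\mid E)$. The chain rule and joint convexity of relative entropy give

$$-\log\mathsf P_P(E)=\mathbb E_{\mathsf Q}\sum_i\mathrm{KL}(\nu_i\|P_{y_i})\ge n\,\mathbb E_{\mathsf Q}\mathrm{KL}(\bar\nu).\tag{19}$$

**Upper bound in (9).** Both bounds in (17) hold with $\mathsf Q$-probability at least $1-1/n$. On that event, (14) gives $\Phi(\bar\nu)\ge\Phi(\hat P_n)-\varepsilon_n$. Since failure is certain under $\mathsf Q$, on that event we have

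$$\Phi(\bar\nu)>\rho^2-\varepsilon_n\quad\text{or}\quad D_G(\bar\nu,P^T)>\kappa-S\delta_n.$$

Thus $\mathrm{KL}(\bar\nu)\ge I(\rho^2-\varepsilon_n,\kappa-S\delta_n)$ with probability at least $1-1/n$. Substituting in (19) proves the bound.

The events in (17) do not depend on the target. The argument therefore applies unchanged when $E$ is the union of the failure events of a family. This union is open, hence measurable.

**Upper bound in (12).** Let $m=\lceil\sqrt{Kn/C}\rceil$. Draw $\hat Q$ as in Lemma A.1(iii), independently of the sample, and write $\mathbb E'$ and $\mathbb P'$ for this randomness.

The dual potentials for the target $\hat Q$ form the class $\mathcal H$ of functions $\min_{j\le m}\{|x-X'_{y,j}|^2-g_{y,j}\}$. Modulo classwise constants, we may take $\max_jg_{y,j}=0$. Raising entries below $-B$ to $-B$ then leaves the function unchanged on $\mathbb B$. Gridding $[-B,0]^{Cm}$ shows that (16) applies with $H_j=Cmj$.

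Take $N=n$ and $s=\log(2n^2)$. For each fixed $\hat Q$, we get $\mathsf Q(\sup_{\mathcal H}\xi>a)\le1/(2n^2)$, where $a$ is an absolute multiple of $B(CK/n)^{1/4}$. By Fubini's theorem and Markov's inequality, $\mathbb P'(\sup_{\mathcal H}\xi>a)\le1/n$ with $\mathsf Q$-probability at least $1-1/(2n)$.

On that event, convexity of the transport cost, duality and Lemma A.1(iii) give

$$\begin{aligned}\Phi(\hat P_n)&\le\mathbb E'W_G(\hat P_n,\hat Q)^2\\&\le\mathbb E'W_G(\bar\nu,\hat Q)^2+\mathbb E'\sup_{\mathcal H}\xi\\&\le\Phi_K(\bar\nu)+B\sqrt{K/m}+a+B/n\\&\le\Phi_K(\bar\nu)+c_0B(CK/n)^{1/4}.\end{aligned}$$

Combine this with the second event in (17), and conclude from (19) as before.

**Lower bounds.** Suppose $\Phi_n(\nu)>\rho^2+B\delta_n$ or $D_G(\nu,P^T)>\kappa+S\delta_n$. By Lemma A.1(ii) or Jensen's inequality, the mean of $\Phi(\hat\nu_n)$ or of $D_G(\hat\nu_n,P^T)$ exceeds the same threshold.

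These statistics have bounded differences $B/n$ and $S/n$, respectively. Hence $\mathsf P_\nu(E)\ge1-e^{-2n\delta_n^2}\ge1-1/n$. By (15),

$$-\log\mathsf P_P(E)\le\frac n{n-1}\big(n\,\mathrm{KL}(\nu)+\log2\big)\le(n+2)\mathrm{KL}(\nu)+\log4.$$

Taking the infimum over $\nu$ proves the lower bound in (12). The one in (9) follows from $I_n\le I$. For a family, apply this bound to each member. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4

Write $t=\rho^2$ and $J_n=J_n(t)$. Constants may now depend on the fixed problem, and $n$ is large.

By (8), $u>0$. Conditioning each $P_y$ on a small ball around a maximizer in the definition of $\rho_{\max}$ shows that $u<\infty$. Lemma A.1(ii) gives $J_n\le u$.

### C.1 Bounded Tilts

For $f\in\mathcal F$ and $\lambda\ge0$, let $P^{\lambda f}\in\mathcal M$ have class-conditional laws proportional to $e^{\lambda f}P_y$. Put

$$\Lambda_f(\lambda)=\sum_yp_y\log P_ye^{\lambda f},\qquad\mu_f(\lambda)=\Lambda_f'(\lambda)=P^{\lambda f}f.$$

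The function $\mu_f$ is either constant or strictly increasing, and $P^{\lambda f}\le e^{\lambda B}P$. The Gibbs variational inequality, applied in each class, reads

$$\mathrm{KL}(\nu)\ge\lambda\,\nu f-\Lambda_f(\lambda)\qquad(\nu\in\mathcal M),\tag{20}$$

with equality at $\nu=P^{\lambda f}$.

**Lemma C.1.** *There are $\bar\lambda<\infty$ and $\eta>0$ such that every $f\in\mathcal F$ satisfies at least one of the following:*

*(a) $\lambda t-\Lambda_f(\lambda)\ge u+\eta$ for some $\lambda\in[0,\bar\lambda]$;*

*(b) $\mu_f(\bar\lambda)\ge t+\eta$.*

*Proof.* We show that each $f$ has some $\lambda$ with $\lambda t-\Lambda_f(\lambda)>u$ or $\mu_f(\lambda)>t$. For that $\lambda$, the inequality persists with a fixed margin in a neighborhood of $f$. Compactness of $\mathcal F$ and monotonicity of $\mu_f$ then finish the proof.

Let $a_y$ be the $P_y$-essential supremum of $f(\cdot,y)$, and let $a=\sum_yp_ya_y$. If $a>t$, use $\mu_f(\lambda)\to a$. If $a<t$, use $\Lambda_f(\lambda)\le\lambda a$.

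Suppose $a=t$, and put $A_y=\{x:f(x,y)=a_y\}$. Then

$$\lambda t-\Lambda_f(\lambda)\longrightarrow\ell:=-\sum_yp_y\log P_y(A_y).$$

We must exclude $\ell\le u$. In that case, the law with $\nu_y=P_y(\cdot\mid A_y)$ satisfies $\mathrm{KL}(\nu)\le u$ and $\nu f=t$.

If $\Phi(\nu)>t$, mixing in a little of $P$ keeps $\Phi>t$ and lowers the entropy below $u$. This contradicts the definition of $u$. Hence $\Phi(\nu)=t$, and $f$ is optimal for $\nu$ in (14).

The locally Lipschitz function $f(\cdot,y)$ is constant on $A_y$. Its gradient therefore vanishes Lebesgue-almost everywhere there, and so $\nu_y$-almost everywhere. At a point of differentiability, every minimizer $x'$ in (13) satisfies $\nabla f(x,y)=2(x-x')$. The optimal coupling thus has $x'=x$, so $t=\Phi(\nu)=0$. This contradicts $t>0$. ∎

### C.2 A Uniform Lower Bound on the Bias

**Lemma C.2.** *For each $L<\infty$ there is $c_1>0$ such that $\Psi_n(\nu)\ge\Phi(\nu)+c_1n^{-2/d}$ for all $n$ and all $\nu\in\mathcal M$ with $\nu\le LP$.*

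*Proof.* Let $f$ be optimal for $\nu$, with associated functions $g_y$. In class $y$, put

$$s(x,x')=|x-x'|^2-f(x,y)-g_y(x')\ge0.$$

A coupling $\pi$ of $\nu_y$ and $P_y^T$ has cost $\nu_yf+\int s\,d\pi$. By Lemma A.1(ii), it suffices to show $\int s\,d\pi\ge c_1n^{-2/d}$ whenever $\pi\le n\,\nu_y\otimes P^T_y$.

If $x+x'=w+w'$, then

$$s(x,x')+s(w,w')=s(x,w')+s(w,x')+2|x-w|^2.$$

So on each fiber of $(x,x')\mapsto x+x'$, the $x$-coordinates of $\{s\le\tau\}$ have diameter at most $\sqrt\tau$. By Fubini's theorem, $\{s\le\tau\}\subset\mathbb B^2$ has volume at most $c_2\tau^{d/2}$, where $c_2$ depends only on $d$ and $R$.

Choose $M$ so that the set where the density of $P_y$ exceeds $M$ has $P_y$-mass at most $1/(8L)$, and the corresponding set for $P^T_y$ has $P^T_y$-mass at most $1/8$. Then

$$\pi(s\le\tau)\le\tfrac14+nLM^2c_2\tau^{d/2}.$$

For $\tau=(4nLM^2c_2)^{-2/d}$, this gives $\int s\,d\pi\ge\tau/2$. ∎

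### C.3 The Order of $u-J_n$

Suppose $f$ satisfies (b). Since $\mu_f(0)\le\Phi(P)<t$, there is $\lambda_f\in(0,\bar\lambda)$ with $\mu_f(\lambda_f)=t$. Every larger tilt has $\Phi>t$, and hence entropy at least $u$. By continuity,

$$\lambda_ft-\Lambda_f(\lambda_f)=\mathrm{KL}(P^{\lambda_ff})\ge u.\tag{21}$$

**Lower bound on $J_n$.** Suppose $\Psi_n(\nu)\ge t$. By (18), an optimal $f$ for $\nu$ has $\nu f\ge t-\varepsilon_n-B/n$. Apply (20), together with either (a) or (21). This gives $\mathrm{KL}(\nu)\ge u-\bar\lambda(\varepsilon_n+B/n)$, so $u-J_n=O(n^{-2/d})$.

**Upper bound on $J_n$.** Choose $\nu$ with $\Phi(\nu)>t$ and $\mathrm{KL}(\nu)\le u+1/n$, and let $f$ be optimal for it. For $1/n<\eta$, inequality (20) rules out (a). So $\nu^*=P^{\lambda_ff}$ is defined and has $\Phi(\nu^*)\ge t$. By (20), $\mathrm{KL}(\nu^*)\le u+1/n$.

Take $c_1$ from Lemma C.2 with $L=e^{\bar\lambda B}$. Set $\theta=c_1n^{-2/d}/B$ and $\nu'=(1-\theta)\nu^*+\theta P$. Lemmas A.1(i) and C.2 give $\Psi_n(\nu')\ge t-\theta B+c_1n^{-2/d}=t$. Therefore

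$$J_n\le(1-\theta)(u+1/n).$$

Together, the two bounds prove $u-J_n\asymp n^{-2/d}$.

### C.4 Upper Bound on the Probability

Put $\epsilon=n^{-2/(d+4)}$. Apply Lemma A.2 and grid the bounded classwise constants. This gives a uniform-norm $\epsilon$-net contained in $\mathcal F$, of log-cardinality $O(\epsilon^{-d/2})$.

For a net point $f$, define

$$\Phi^f(\nu)=\sup\{\nu f':\ f'\in\mathcal F,\ \|f'-f\|_\infty\le\epsilon\}.$$

Then $\Phi$ is the maximum of the $\Phi^f$, and $\nu f\le\Phi^f(\nu)\le\nu f+\epsilon$. We bound $\mathsf P_P(\Phi^f(\hat P_n)>t)$ for each net point.

If $f$ satisfies (a), Chernoff's inequality gives the bound $e^{-n(u+\eta-\bar\lambda\epsilon)}\le e^{-nJ_n}$.

Suppose $f$ satisfies (b). Write $\mathbb E_\lambda$ for expectation when the sample is drawn from $P^{\lambda f}$. The function $\lambda\mapsto\mathbb E_\lambda\Phi^f(\hat P_n)$ is continuous. It is below $t$ at zero by (18), and above $t$ at $\bar\lambda$. Choose $\lambda\in(0,\bar\lambda)$ where it equals $t$. Since $\Phi\ge\Phi^f$, we have $\mathrm{KL}(P^{\lambda f})\ge J_n$.

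The remainder $Z=\Phi^f(\hat P_n)-\hat P_nf$ has $\mathbb E_\lambda Z=t-\mu_f(\lambda)$ and bounded differences $2\epsilon/n$. Markov's inequality, a change of measure and McDiarmid's inequality give

$$\begin{aligned}\mathsf P_P(\Phi^f(\hat P_n)>t)&\le e^{-n\lambda t+n\Lambda_f(\lambda)}\,\mathbb E_\lambda e^{n\lambda Z}\\&\le\exp\big(-n[\lambda\mu_f(\lambda)-\Lambda_f(\lambda)]+n\lambda^2\epsilon^2/2\big)\\&\le\exp\big(-nJ_n+n\bar\lambda^2\epsilon^2/2\big).\end{aligned}$$

Sum over the net. Since $\epsilon^{-d/2}=n\epsilon^2=n^{d/(d+4)}$,

$$\log F_n(\rho,\infty)\le-nJ_n+O(n^{d/(d+4)}).\tag{22}$$

### C.5 Lower Bound on the Probability

We bring most of the sample close to the threshold, and use the remaining points to cross it.

Choose $\nu$ with $\Psi_n(\nu)\ge t$ and $\mathrm{KL}(\nu)\le J_n+1/n\le u+1/n$. Let $l$ be the least admissible integer exceeding $2nB\delta_n/\eta$, so that $l\asymp\sqrt{n\log n}$. Split the sample into stratified parts of sizes $n'=n-l\ge n/2$ and $l$.

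An empirical measure of size $n$ is the average of its stratified subsamples of size $n'$. Convexity of $\Phi$ therefore gives $\Psi_{n'}(\nu)\ge\Psi_n(\nu)\ge t$. By McDiarmid's inequality and (17), with $\mathsf P_\nu$-probability at least $1-2/n$,

$$\Phi(\hat\nu_{n'})\ge t-B\delta_n\qquad\text{and}\qquad\sup_{f\in\mathcal F}(\hat\nu_{n'}f-\nu f)\le\varepsilon_{n'}.$$

On this event, an optimal $f$ for $\hat\nu_{n'}$ has $\nu f\ge t-o(1)$. It cannot satisfy (a), because (20) would give $\mathrm{KL}(\nu)\ge u+\eta-o(1)$. So it satisfies (b).

Let $E'$ be the event that some $f$ satisfying (b) has mean at least $t-B\delta_n$ on the first part. We have shown that $\mathsf P_\nu(E')\ge1-2/n$. By (15),

$$\log\mathsf P_P(E')\ge-nJ_n-O(1).$$

Fix a first part in $E'$, and a corresponding $f$. Under $P^{\bar\lambda f}$, Chebyshev's inequality shows that the mean of $f$ on the last $l$ points is at least $t+\eta/2$ with probability at least $1/2$. Since $P^{\bar\lambda f}\le e^{\bar\lambda B}P$, the same event has probability at least $\frac12e^{-\bar\lambda Bl}$ under $P$. When it occurs,

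$$\Phi(\hat P_n)\ge\hat P_nf\ge t-B\delta_n+\frac{l\eta}{2n}>t.$$

The two parts are independent, so

$$\log F_n(\rho,\infty)\ge-nJ_n-O(\sqrt{n\log n}).\tag{23}$$

### C.6 Completion of the Proofs

For $d\ge5$ we have $\frac12<\frac d{d+4}<1-\frac2d$. Section C.3, (22) and (23) therefore prove (10) and (11) for $\kappa=\infty$.

For general $\kappa$, Theorem 4.1 and the binding condition give, for large $n$,

$$F_n(\infty,\kappa)\le e^{-(n-1)I(\infty,\kappa')}\le e^{-nu}\le F_n(\rho,\infty).$$

Hence $F_n(\rho,\infty)\le F_n(\rho,\kappa)\le2F_n(\rho,\infty)$. This proves Theorem 4.3.

For Corollary 4.4, observe that

$$\log\mathrm C(\gamma)=\sup_n\{\log F_n+nu-n\gamma\}.$$

By (11), this is at most $O(1)+\sup_{s>0}\{c's^{1-2/d}-s\gamma\}=O(\gamma^{1-d/2})$. For the reverse bound, take the largest admissible $n\le(c/(2\gamma))^{d/2}$. Admissible sizes are the multiples of a fixed integer, so $n\asymp\gamma^{-d/2}$. Then (11) gives

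$$\log\mathrm C(\gamma)\ge cn^{1-2/d}-n\gamma\ge n\gamma\asymp\gamma^{1-d/2}.\qquad∎$$
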